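# PLAN-MOTION BIAS OF JKO SCHEMES BY SUBTRACTING TWO OPTIMALITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Must two biases be computed in order to find their difference? For a Sinkhorn proximal step with an estimated ground geometry, Anonymous (2027) determines the part of the bias caused by re-optimizing the transport plan, together with its limit per unit time. We give a shorter, self-contained proof of both formulas. Subtracting the optimality conditions of the full and frozen schemes gives a linear equation for the difference of their endpoints. Its right-hand side is already quadratic in the estimation error, so the endpoint formula can be read off. The velocity formula follows by substitution. No second derivative of a minimizer or of an inverse tensor is calculated. The argument needs a $C^2$ energy in place of a $C^4$ energy, and applies even when neither scheme has a bias coefficient of its own.

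## 1 INTRODUCTION

The difference of two minimizers can be easier to describe than either one. Take a Jordan–Kinderlehrer–Otto (JKO) step (Jordan et al., 1998) penalized by a Sinkhorn divergence (Feydy et al., 2019), with a cost estimated from $B$ observations. The *full* scheme re-optimizes its transport plans for the estimated cost. The *frozen* scheme keeps the plans of the true cost. *Can their mean endpoints be compared without expanding each to second order?*

The main result of Anonymous (2027), called the source paper below, is a formula for this comparison (its Theorem 2) and the small-step form of that formula (its Theorem 3). The proof there differentiates each minimizer twice and cancels the shared terms. It then establishes a small-step expansion that can be differentiated twice in the geometry, and performs a second cancellation for the limiting vector fields. We subtract before expanding, so the shared terms never appear.

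This gives three results. The first two keep their source numbering and all their conclusions.

- **Endpoint identity.** One mean-value identity gives the contrast between the two schemes (Theorem 2).
- **Velocity limit.** Inserting the first-order displacement of the unperturbed step into that contrast gives the velocity coefficient, with a uniform remainder (Theorem 3).
- **Further consequences.** The batch and step limits can be taken jointly (Corollary 4). The contrast remains $O(B^{-1})$ in examples where each bias has order $B^{-3/4}$ (Proposition 5).

**Relation to existing work.** The frozen scheme and both formulas are due to Anonymous (2027), whose proof is the only earlier one we know. So is the observation that the two objectives agree to first order in the geometry. We derive that agreement by minimizing an optimality gap over the parameter, as in Silberberg (1974); compare the tangent surrogates of Mairal (2013). Lavenant et al. (2024) study the diagonal Hessian of the Sinkhorn divergence, and Hardion & Lavenant (2025) study the associated JKO scheme at a fixed cost.

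Comparing two estimators through their estimating equations is also an old idea. Robinson (1988) uses it to find the order of their difference, and Firth (1993) shifts a bias by adjusting a score equation. Spokoiny (2025) gives quantitative expansions for perturbed minimizers. What is added here is the observation that this comparison replaces both second-order calculations in the source paper. The proofs use only elementary convexity, Taylor's formula, and the implicit function theorem.

## 2 The Two Schemes and the Estimated Geometry

**Full and frozen transport.** Let $\Theta\subset\mathbb R^p$ and $\Gamma\subset\mathbb R^{d_g}$ be open, and fix $\varepsilon>0$ and a reference geometry $g^\star\in\Gamma$. Let $a(u)$ and $b(x)$, for $u,x\in\Theta$, be strictly positive probability vectors on a finite set. Let $C(g)$, for $g\in\Gamma$, be a cost matrix. These maps are smooth; five continuous derivatives suffice.

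Let $\pi_g(a,b)$ minimize $I_g(\pi)=\langle C(g),\pi\rangle+\varepsilon\,\mathrm{KL}(\pi\|a\otimes b)$ over couplings of $a$ and $b$. Set

$$T_g(a,b)=I_g(\pi_g(a,b)),\qquad T^{\rm fr}_g(a,b)=I_g(\pi_{g^\star}(a,b)).\tag{1}$$

The full penalty is

$$S_g(u,x)=T_g(a(u),b(x))-\tfrac12T_g(a(u),a(u))-\tfrac12T_g(b(x),b(x)),\tag{2}$$

and $S_g^{\rm fr}$ is the same expression in $T_g^{\rm fr}$. Both are jointly smooth in $(u,x,g,g^\star)$ (Appendix A.1).

**Endpoints.** Fix an energy $F\in C^2(\Theta)$, a current state $x$, and a step $\tau>0$. The full scheme locally minimizes $F(u)+S_g(u,x)/(2\tau)$. Write $q(u,g)$ for the $u$-gradient of this objective and $q^{\rm fr}$ for its frozen counterpart.

**Assumption 1 (Branches and moments).** Let $U\subset\Gamma$ be an open convex neighborhood of $g^\star$.

(i) The schemes have continuous branches of local minimizers $\mathsf R,\mathsf R^{\rm fr}:U\to\Theta$ with a common value $u^\star$ at $g^\star$. Along the full branch, $q_g$ is bounded and $q_u\succeq\kappa I$ for some $\kappa>0$. The same holds for $q^{\rm fr}$ along the frozen branch.

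(ii) The estimate $\widehat g_B=g^\star+\Delta_B$ lies in $U$ almost surely, and

$$B\,\mathbb E\Delta_B\to\beta,\qquad B\,\mathbb E[\Delta_B\Delta_B^\top]\to\Sigma,\qquad B\,\mathbb E\|\Delta_B\|^3\to0.\tag{3}$$

Assumption 1 of the source paper implies these conditions. It also requires $q\in C^3$ and a fourth-moment bound, which we do not use.

Expectations are taken with the following form of the delta method (cf. van der Vaart, 1998), proved in Appendix A.2.

**Lemma 1 (Averaging an expansion).** *Let $f$ be continuous on $U-g^\star$ with $\|f(h)\|\le c(1+\|h\|^3)$. Suppose that $f(h)=Lh+P(hh^\top)+o(\|h\|^2)$ as $h\to0$, with $L$ and $P$ linear. Under Assumption 1(ii), $B\,\mathbb Ef(\Delta_B)\to L\beta+P(\Sigma)$.*

**Bias coefficients.** By the implicit function theorem, $\mathsf R$ is $C^1$ with bounded derivative $-q_u^{-1}q_g$, so it is Lipschitz on $U$. Put $H=q_u(u^\star,g^\star)$ and $J=\partial_g\mathsf R(g^\star)$. If $F\in C^3$, then $\mathsf R$ is $C^2$, and Lemma 1 gives

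$$B\,\mathbb E[\mathsf R(\widehat g_B)-u^\star]\to b_\tau:=J\beta+\tfrac12\sum_{i,j}\Sigma_{ij}\,\partial_{g_ig_j}\mathsf R(g^\star).\tag{4}$$

The same statements hold for $\mathsf R^{\rm fr}$ and define $b_\tau^{\rm fr}$. These are the coefficients of the source paper. We will not evaluate either of them.

## 3 Endpoint Separation by One Subtraction

Let $G_g=S_g-S_g^{\rm fr}$. Define two quantities that are linear in $\Sigma$:

$$\mathcal L_\Sigma(u,x)=\sum_{i,j}\Sigma_{ij}\,\partial_{g_ig_j}G_g(u,x)\Big|_{g=g^\star},\qquad \Lambda_\tau(\Sigma)=-\frac1{4\tau}H^{-1}\nabla_u\mathcal L_\Sigma(u^\star,x).\tag{5}$$

**Theorem 2 (Endpoint contrast).** *Under Assumption 1, the two schemes share $H$ and $J$, and*

$$\mathsf R(g^\star+h)-\mathsf R^{\rm fr}(g^\star+h)=\Lambda_\tau(hh^\top)+o(\|h\|^2).\tag{6}$$

*Their mean contrast has coefficient*

$$b_\tau^{\rm act}:=\lim_{B\to\infty}B\,\mathbb E[\mathsf R(\widehat g_B)-\mathsf R^{\rm fr}(\widehat g_B)]=\Lambda_\tau(\Sigma),\tag{7}$$

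*which vanishes if and only if $\nabla_u\mathcal L_\Sigma(u^\star,x)=0$. Both endpoints have covariance $B^{-1}J\Sigma J^\top+o(B^{-1})$. If $F\in C^3$, as in the source paper, then $b_\tau-b_\tau^{\rm fr}=\Lambda_\tau(\Sigma)$.*

The proof (Appendix B.1) rests on one exact identity. For $u=\mathsf R(g)$ and $w=\mathsf R^{\rm fr}(g)$, subtracting the optimality conditions gives

$$M(u-w)=-\frac1{2\tau}\nabla_uG_g(w,x),\qquad M=\int_0^1q_u(w+s(u-w),g)\,ds.\tag{8}$$

The right-hand side is of second order in $g-g^\star$. To obtain (6), we therefore need only the limits $M\to H$ and $w\to u^\star$, which follow from continuity of the branches.

### 3.1 Why the velocity limit is a substitution

Now let $a=b$ and let $C(g)$ be symmetric. Define

$$A_g(x)=\tfrac12\nabla^2_{uu}S_g(u,x)\big|_{u=x},\qquad Q_\Sigma(x)=\sum_{i,j}\Sigma_{ij}\,\partial_{g_ig_j}(A_g-A_g^{\rm fr})(x)\Big|_{g=g^\star},\tag{9}$$

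where $A_g^{\rm fr}$ is formed from $S_g^{\rm fr}$. Equivalently, $2Q_\Sigma(x)=\nabla^2_{uu}\mathcal L_\Sigma(u,x)|_{u=x}$.

**Theorem 3 (Velocity contrast).** *Let $K\subset\Theta\times\Gamma$ be a compact set of pairs $(x,g^\star)$ at which $A:=A_{g^\star}(x)$ is positive definite. Then*

$$A_g^{\rm fr}(x)=A_g(x),\qquad \partial_gA_g^{\rm fr}(x)=\partial_gA_g(x)\qquad\text{at }g=g^\star.\tag{10}$$

*There are $r,\tau_0>0$, common to all of $K$, such that for $0<\tau\le\tau_0$ the two branches starting from $x$ at $\tau=0$ satisfy Assumption 1(i) on $U=\{\|g-g^\star\|<r\}$. Their coefficient $b_\tau^{\rm act}=\Lambda_\tau(\Sigma)$ satisfies*

$$b_\tau^{\rm act}=\tau b_v^{\rm act}+O(\tau^2),\qquad b_v^{\rm act}=\tfrac12A^{-1}Q_\Sigma A^{-1}\nabla F(x),\tag{11}$$

*uniformly on $K$ and over bounded $\Sigma$. The vector $b_v^{\rm act}$ vanishes if and only if $Q_\Sigma A^{-1}\nabla F(x)=0$, and $\|b_v^{\rm act}\|\ge\sigma_{\min}(Q_\Sigma)\|\nabla F(x)\|/(2\|A\|^2)$.*

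Formula (5) involves only the unperturbed endpoint $u^\star$. To leading order,

$$\tau H\approx A,\qquad u^\star-x\approx-\tau A^{-1}\nabla F(x),\qquad \nabla_u\mathcal L_\Sigma(u^\star,x)\approx2Q_\Sigma(u^\star-x).$$

Inserting these in (5) gives (11), and Appendix B.2 supplies the error terms. None of those errors has to be differentiated in $g$.

## 4 What the Subtraction Saves and What It Adds

Both proofs use smoothness of entropic plans, first-order agreement of the objectives, and the delta method. Table 1 compares the remaining steps.

*Table 1: The two proofs. Locations in the middle column refer to the source paper.*

| Step | Source proof | Present proof |
|---|---|---|
| Endpoint formula | Second implicit derivative of each minimizer, then comparison of four terms (A.1, B.1) | Identity (8) |
| Small-step control | Rescaled implicit equation at $\tau=0$, with a remainder bounded in $C^2(g)$ (B.6) | $\lVert u^\star-x\rVert=O(\tau)$ |
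| Velocity formula | Two derivatives of $A_g^{-1}\nabla F$, then a second cancellation (B.6) | Substitution in (5) |
| Energy | $C^4$ | $C^2$ |

Two further statements follow, and neither is needed for the proofs above. First, (8) is exact, so it can be expanded in the step and the perturbation at once.

**Corollary 4 (Joint limit).** *In the setting of Theorem 3, uniformly on $K$ and for $\|h\|<r$, $0<\tau\le\tau_0$,*

$$\mathsf R(g^\star+h)-\mathsf R^{\rm fr}(g^\star+h)=\tfrac\tau2A^{-1}Q_{hh^\top}A^{-1}\nabla F(x)+O\big(\tau\|h\|^2(\tau+\|h\|)\big).\tag{12}$$

*Under Assumption 1(ii), $(B/\tau)\,\mathbb E[\mathsf R(\widehat g_B)-\mathsf R^{\rm fr}(\widehat g_B)]\to b_v^{\rm act}$ as $B\to\infty$ and $\tau\to0$ at any relative rate.*

Second, the terms that cancel in the source proof need not exist.

**Proposition 5 (A contrast without individual coefficients).** *Let $p=d_g=1$ and $F\in C^3$, and suppose that Assumption 1(i) holds with $J\ne0$. Add $\frac25\operatorname{sign}(u-u^\star)|u-u^\star|^{5/2}$ to $F$, and let $\Delta_B=\pm B^{-1/2}$ with equal probability. Then (7) holds with the unchanged value $\Lambda_\tau(1)$, while each scheme has mean bias*

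$$-H^{-1}|J|^{3/2}B^{-3/4}+O(B^{-1}).$$

**Scope.** As in the source paper, the results are local and finite-dimensional, with $\varepsilon$ fixed. Its general theorems on trajectory averaging and split-sample correction do not involve plan motion and are not reproved here.

## 5 Conclusion

The full and frozen objectives differ by a term that is quadratic in the geometry error. Subtracting their optimality conditions transfers this term directly to the difference of their endpoints. Averaging gives the endpoint coefficient, and expanding that coefficient about the current state gives the velocity coefficient. Neither scheme's own bias has to be calculated.

## A Two Standard Facts

### A.1 Smoothness of the penalties

This is the usual argument, also given in the source paper. The function $I_g$ is continuous and strictly convex on the compact set of couplings, so it has a unique minimizer. That minimizer has positive entries, since otherwise the directional derivative toward $a\otimes b$ would be $-\infty$.

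Write $\pi=a\otimes b+z$, where $z$ has zero row and column sums. The Hessian in $z$ is the positive definite form $\zeta\mapsto\varepsilon\sum_{i,j}\zeta_{ij}^2/\pi_{ij}$. The implicit function theorem gives a stationary point depending smoothly on $(a,b,C)$, and by convexity it is the minimizer. Substitution in (1)–(2) proves the claim. □

### A.2 Proof of Lemma 1

Let $e(h)=f(h)-Lh-P(hh^\top)$ and $\eta>0$. Then $\|e(h)\|\le\eta\|h\|^2$ on a small ball about $0$, and $\|e(h)\|\le c_\eta\|h\|^3$ outside it. By (3), $\limsup B\,\mathbb E\|e(\Delta_B)\|\le\eta\operatorname{tr}\Sigma$. Let $\eta\to0$, and apply (3) to the terms in $L$ and $P$. □

## B The Endpoint and Velocity Formulas

### B.1 Proof of Theorem 2

**The gap is of second order.** For any marginals, $\pi_{g^\star}$ is feasible at every $g$ and optimal at $g^\star$. Hence $g\mapsto T_g^{\rm fr}-T_g$ is nonnegative and vanishes at $g^\star$, so its gradient also vanishes there. Applying this to the three terms of (2) gives

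$$G_{g^\star}(u,x)=0,\qquad \partial_gG_g(u,x)\big|_{g=g^\star}=0\qquad\text{for all }u,x.\tag{13}$$

These identities can be differentiated in $u$. In particular, the schemes share $H$.

**Subtraction.** Let $g=g^\star+h$, $u=\mathsf R(g)$, and $w=\mathsf R^{\rm fr}(g)$. Since $q(u,g)=0=q^{\rm fr}(w,g)$,

$$q(u,g)-q(w,g)=q^{\rm fr}(w,g)-q(w,g)=-\frac1{2\tau}\nabla_uG_g(w,x).$$

As $h\to0$, both $u$ and $w$ tend to $u^\star$. For small $h$ the segment between them lies in $\Theta$, so the display is (8), and $M\to H\succ0$. By (13) and Taylor's formula,

$$\nabla_uG_g(w,x)=\int_0^1(1-s)\,\nabla_u\partial_g^2G_{g^\star+sh}(w,x)[h,h]\,ds=\tfrac12\nabla_u\mathcal L_{hh^\top}(u^\star,x)+o(\|h\|^2).$$

Multiplying (8) by $M^{-1}$ proves (6). Since (6) has no linear term, the schemes share $J$.

**Averaging.** The branches are Lipschitz, so Lemma 1 applies to (6) and gives (7). The vanishing criterion holds because $H$ is invertible. If $F\in C^3$, then (6) says that the quadratic Taylor polynomials of the branches differ by $\Lambda_\tau(hh^\top)$. By linearity, the expressions in (4) satisfy $b_\tau-b_\tau^{\rm fr}=\Lambda_\tau(\Sigma)$ for every $\beta$ and $\Sigma$.

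Finally, apply Lemma 1 to $\|\mathsf R(g^\star+h)-u^\star-Jh\|^2=o(\|h\|^2)$. It gives $\mathsf R(\widehat g_B)=u^\star+J\Delta_B+o_{L^2}(B^{-1/2})$, and the same holds for $\mathsf R^{\rm fr}$. Since $B\operatorname{Cov}(\Delta_B)\to\Sigma$, the covariance statement follows. □

### B.2 Proof of Theorem 3

Differentiating (13) twice in $u$ gives (10). Let $D$ denote either penalty. Transposing plans shows that $D_g(u,x)=D_g(x,u)$, and (2) gives $D_g(x,x)=0$. Differentiating along the diagonal therefore gives

$$\nabla_uD_g(u,x)\big|_{u=x}=0\quad\text{for all }g,\qquad\text{and hence}\qquad\nabla_u\mathcal L_\Sigma(u,x)\big|_{u=x}=0.\tag{14}$$

**The branches.** The function $\tau F+\frac12D_g(\cdot,x)$ has gradient $\tau\nabla F(x)$ at $x$. Its Hessian equals $A$ at $(u,g,\tau)=(x,g^\star,0)$. By compactness of $K$, there are $r,\tau_0,\lambda>0$ such that this Hessian is at least $\lambda I$ whenever $\|u-x\|\le r$, $\|g-g^\star\|\le r$, and $0\le\tau\le\tau_0$.

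Let $y$ be its unique minimizer on the closed ball $\|u-x\|\le r$. Comparing the values at $y$ and $x$ gives

$$\|y-x\|\le2\tau\|\nabla F(x)\|/\lambda.\tag{15}$$

After decreasing $\tau_0$, the point $y$ is interior and is the only stationary point in the ball. Uniqueness and compactness make it continuous in $(\tau,g)$. It is thus the branch starting from $x$, and Assumption 1(i) holds with $\kappa=\lambda/\tau$.

**Substitution.** Put $\delta=u^\star-x$, which is $O(\tau)$ by (15). Taylor's formula in $u$ and (14) give

$$\begin{aligned}
\tau H&=\tau\nabla^2F(u^\star)+\tfrac12\nabla_{uu}^2S_{g^\star}(u^\star,x)=A+O(\tau),\\
0&=\tau\nabla F(u^\star)+\tfrac12\nabla_uS_{g^\star}(u^\star,x)=\tau\nabla F(x)+A\delta+O(\tau^2),\\
\nabla_u\mathcal L_\Sigma(u^\star,x)&=2Q_\Sigma\delta+O(\tau^2).
\end{aligned}$$

Both $A$ and $\tau H$ are at least $\lambda I$, so

$$\Lambda_\tau(\Sigma)=-\tfrac14(\tau H)^{-1}\nabla_u\mathcal L_\Sigma(u^\star,x)=-\tfrac12A^{-1}Q_\Sigma\delta+O(\tau^2)=\tfrac\tau2A^{-1}Q_\Sigma A^{-1}\nabla F(x)+O(\tau^2).$$

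The constants depend only on $\lambda$, $\tau_0$, $\|\Sigma\|$, and bounds on a fixed compact set for two derivatives of $F$ and five of the penalties. This proves (11) with the stated uniformity. The vanishing criterion and the lower bound follow from $\|A^{-1}v\|\ge\|v\|/\|A\|$. □

## C Further Consequences

### C.1 Proof of Corollary 4

Put $g=g^\star+h$ and $\rho=\tau+\|h\|$. By (15), both endpoints $u,w$ lie in the ball of Appendix B.2, within $O(\tau)$ of $x$. Thus (8) holds, with $\tau M\succeq\lambda I$ and $\tau M=A+O(\rho)$. The frozen optimality condition, (10), and (14) give

$$w-x=-\tau A^{-1}\nabla F(x)+O(\tau\rho).$$

For $y$ between $x$ and $w$, (13) and Taylor's formula give $\nabla_{uu}^2G_g(y,x)=Q_{hh^\top}+O(\|h\|^2\rho)$. Integrating along this segment and using (14),

$$\nabla_uG_g(w,x)=\big(Q_{hh^\top}+O(\|h\|^2\rho)\big)(w-x).$$

Substituting in $u-w=-\frac12(\tau M)^{-1}\nabla_uG_g(w,x)$ proves (12).

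Now set $h=\Delta_B$, take expectations, and multiply by $B/\tau$. By (3), the main term tends to $b_v^{\rm act}$, and the error $O(\tau B\,\mathbb E\|\Delta_B\|^2+B\,\mathbb E\|\Delta_B\|^3)$ tends to zero. □

### C.2 Proof of Proposition 5

The modified energy is $C^2$, and each stationarity map gains the term $|u-u^\star|^{3/2}$. Its value and first derivatives at $(u^\star,g^\star)$ are unchanged. The implicit function theorem gives $C^1$ branches with the same $u^\star$, $H$, and $J$. Assumption 1 holds on a smaller interval for large $B$, with $\beta=0$ and $\Sigma=1$. Theorem 2 therefore gives the contrast $\Lambda_\tau(1)$.

For either scheme, let $u^\star+y$ be the endpoint at $g^\star+h$. Then $y=O(|h|)$, and stationarity reads

$$0=H(y-Jh)+|y|^{3/2}+O(h^2).$$

It follows that $y=Jh+O(|h|^{3/2})$, and hence that $|y|^{3/2}=|Jh|^{3/2}+O(h^2)$. Therefore $y=Jh-H^{-1}|Jh|^{3/2}+O(h^2)$. Averaging over $h=\pm B^{-1/2}$ gives the stated bias. □
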